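# Exact asymptotics of nuclear-norm binary tensor regression with random multi-mode features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting error of nuclear-norm penalized logistic regression for a binary tensor of any fixed order, when the dimensions, feature counts and Tucker ranks grow proportionally. The features are Gaussian or random orthogonal, and the core is Gaussian; for matrices, any convergent singular value distribution is allowed. The limit solves a convex problem in three variables. It equals the error of penalized least squares with the same features, at explicit signal, noise and penalty levels. The proof needs a ridge term unless all entries are observed and every feature-to-dimension ratio is below one. For order at least three and orthogonal features, we also obtain an explicit sampling rate that suffices for consistent tensor completion with nuclear norms plus a ridge term. Without side information, this rate is sharp.

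## 1 Preliminaries

Tensors are written $\mathcal A,\mathcal B,\ldots$, and $\mathcal B_{(k)}$ is the mode-$k$ unfolding. We abbreviate $\mathcal B\times_1\boldsymbol X_1\cdots\times_K\boldsymbol X_K$ to $\mathcal B\times\boldsymbol X$. The Frobenius, nuclear and operator norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{op}$, and $W_2$ is the quadratic Wasserstein distance. An event holds "w.h.p." if its probability tends to one. Limits of random quantities are in probability. For a convex function $f$ on a Hilbert space, $f_t(v)=\inf_h\{f(h)+\|h-v\|^2/2t\}$ is its Moreau envelope.

**Property 1.** *Let $f\ge0$ be proper, convex and lower semicontinuous. Let $E$ be a finite-dimensional subspace, $u\in E$ and $c\ge0$. Then*

$$\min_{\eta\perp E,\ \|\eta\|\le c}f(u+\eta)=\sup_{v\in E,\ t>0}\Big\{f_t(v)-\frac{\|u-v\|^2+c^2}{2t}\Big\}.$$

*The supremum is attained if $f$ is finite and differentiable, $c>0$, and $\nabla f\notin E$ at a minimizer.*

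*Proof.* The function $(g,y)\mapsto\min\{f(u+\eta):P_E\eta=g,\ \|\eta\|^2\le c^2+y\}$ is proper and convex. It is lower semicontinuous by weak compactness, so there is no duality gap at $(0,0)$. The expression in braces is the dual function at the multipliers $(u-v)/t$ and $1/2t$. By concavity, excluding a zero second multiplier does not change the supremum. Under the extra conditions the value function is finite near $(0,0)$, so optimal multipliers exist. The second one is positive, since otherwise $\nabla f\in E$. □

**Property 2.** *We use the following standard facts.*

1. *Let $\boldsymbol W\in\mathbb R^{d\times p}$ be standard Gaussian with $p/d\to\lambda\in(0,\infty)$. The nonzero singular values of $\boldsymbol W/\sqrt d$ have an atomless limit law and are bounded w.h.p. If $\lambda<1$, they are also bounded away from zero w.h.p.*
2. *If $\lambda<1$, then w.h.p. every $v$ in the column space of $\boldsymbol W$ satisfies $\|v\|_1\ge c_\lambda\sqrt d\,\|v\|_2$, where $c_\lambda>0$ [Kashin, 1977].*
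3. *The ordered singular values are 1-Lipschitz in Frobenius norm. Applying an $L$-Lipschitz function that vanishes at zero to the singular values is an $L$-Lipschitz map of matrices.*

## 2 Results

Fix $K\ge2$. A response $\mathcal Y\in\{0,1\}^{d_1\times\cdots\times d_K}$ with conditionally independent entries is linked to features $\boldsymbol X_k\in\mathbb R^{d_k\times p_k}$ by

$$\operatorname{logit}(\mathbb E\mathcal Y)=\Theta^*=\mathcal B^*\times\boldsymbol X. \tag{1}$$

Put $n=\prod_kd_k$. The sketch *Binary tensor regression with multi-mode features* bounds the squared error of the rank-constrained likelihood estimator by a multiple of $n^{-1}(\prod_kr_k/r_{\max})\sum_kp_k$. When the ranks $r_k$ are proportional to the dimensions, this bound has the same order as the error of the zero estimator. Only exact constants can then show what a low-rank method gains. We compute them for the usual convex relaxation.

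Throughout, $d\to\infty$, each $d_k/d$ has a positive finite limit, and $p_k/d_k\to\lambda_k\in(0,\infty)$.

**Assumption 1 (Features).** *Let $\boldsymbol W_k\in\mathbb R^{d_k\times p_k}$ be independent standard Gaussian matrices. Each mode has either Gaussian features $\boldsymbol X_k=\boldsymbol W_k$, or orthogonal features $\boldsymbol X_k=\sqrt{d_k}\,\boldsymbol W_k(\boldsymbol W_k^T\boldsymbol W_k)^{-1/2}$ with $p_k\le d_k$.*

**Assumption 2 (Coefficient).** *For some $\gamma>0$, one of the following holds.*

1. *$\mathcal B^*=\gamma(\prod_kr_k)^{-1/2}\,\mathcal C\times_1\boldsymbol A_1\cdots\times_K\boldsymbol A_K$. The core $\mathcal C$ is standard Gaussian and independent of the features. The $\boldsymbol A_k\in\mathbb R^{p_k\times r_k}$ are deterministic with orthonormal columns, and $r_k/p_k\to\rho_k\in(0,1)$.*
2. *$K=2$, $\mathcal B^*$ is deterministic, $\|\mathcal B^*\|_F\to\gamma$, and the empirical law of the singular values of $\sqrt{p_1}\,\mathcal B^*$ converges in $W_2$.*

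**Remark 1.** Orthogonal features with $p_k=d_k$ describe a mode that has no side information and a uniformly rotated factor. The supervised, semi-supervised and unsupervised models are therefore all included.

We encode the observation noise by an independent standard Gaussian tensor $\Xi$. For fixed $w_k\ge0$ and $\epsilon\ge0$, the estimator $\hat{\mathcal B}$ minimizes

$$F(\mathcal B)=\frac1n\sum_\omega\ell\big((\mathcal B\times\boldsymbol X)_\omega;\Theta^*_\omega,\Xi_\omega\big)+R(\mathcal B),\qquad R(\mathcal B)=\sum_k\frac{w_k}{\sqrt{p_k}}\|\mathcal B_{(k)}\|_*+\frac\epsilon2\|\mathcal B\|_F^2. \tag{2}$$

No entrywise bound is imposed. Write $\hat\Theta=\hat{\mathcal B}\times\boldsymbol X$.

**Assumption 3 (Loss).** *The loss $\ell(h;u,\xi)\ge0$ is convex in $h$, and its derivative $\ell'$ in $h$ is uniformly Lipschitz in $h$. It is unchanged when all three arguments change sign. It satisfies $\ell(0;u,\xi)\le Cu^2+q(\xi)$, where $q$ has finite Gaussian mean. Both $\ell$ and $\ell'$ are continuous at all points with $(u,\xi)$ outside a null set.*

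**Example 1 (Binary responses).** Choose $c\in(0,\infty]$ with $\Pr(|\xi|\le c)=\pi\in(0,1]$. Let $\psi$ be the odd increasing map that carries the law of $\xi$ given $|\xi|\le c$ to the logistic law. Set

$$y=\operatorname{sign}(u+\psi(\xi)),\qquad \ell=\mathbf 1\{|\xi|\le c\}\log(1+e^{-yh}).$$

This is the negative log-likelihood of model (1), with each entry observed with probability $\pi$.

**Example 2 (Real responses).** Squared and Huber losses with Gaussian or Laplace noise also satisfy Assumption 3, with or without missing entries.

**Assumption 4 (Curvature).** *Either $\epsilon>0$, or the loss is that of Example 1 with $\pi=1$, all $\lambda_k<1$, and some $w_k>0$.*

The answer combines two simpler problems. The first is scalar. For independent $U\sim N(0,\gamma^2)$ and $Z,\xi\sim N(0,1)$, let

$$e_\ell(a,s,t)=\mathbb E\min_{h\in\mathbb R}\Big\{\ell(h;U,\xi)+\frac{(h-aU-sZ)^2}{2t}\Big\}. \tag{3}$$

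The second is penalized least squares with Gaussian noise and the same features:

$$e_R(a,s,t)=\lim_{d\to\infty}\min_{\mathcal B}\Big\{R(\mathcal B)+\frac{\|\mathcal B\times\boldsymbol X-a\Theta^*-s\Xi\|_F^2}{2tn}\Big\}. \tag{4}$$

For either function, define

$$e^\sharp(m,u,v)=\sup_{a,s\in\mathbb R,\ t>0}\Big\{e(a,s,t)-\frac{\gamma^2(m-a)^2+(u-s)^2+v^2}{2t}\Big\}.$$

**Theorem 1 (Main result).** *Under Assumptions 1–4, the limit (4) exists and is deterministic. The function*

$$\Psi(m,x,z)=e_\ell^\sharp(m,x,z)+e_R^\sharp(m,z,x)\in[0,\infty]$$

*is convex on $\mathbb R\times[0,\infty)^2$. Among its minimizers exactly one, $(m_*,x_*,z_*)$, has the smallest $x^2+z^2$. Moreover,*

$$F(\hat{\mathcal B})\to\Psi(m_*,x_*,z_*),\qquad \frac{\langle\hat\Theta,\Theta^*\rangle}{n}\to m_*\gamma^2,\qquad \frac{\|\hat\Theta-m_*\Theta^*\|_F^2}{n}\to x_*^2+z_*^2.$$

*In particular, if all features are orthogonal,*

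$$\|\hat{\mathcal B}-\mathcal B^*\|_F^2\to\gamma^2(m_*-1)^2+x_*^2+z_*^2.$$

**Theorem 2 (Gaussian equivalence).** *Consider Example 1 under Assumptions 1, 2 and 4. If $z_*>0$, the supremum defining $e^\sharp_\ell(m_*,x_*,z_*)$ is attained; let $(a,s,t)$ attain it, and let $H$ be the minimizer inside (3). If $z_*=0$, put $(a,s,t)=(m_*,x_*,0)$ and $H=aU+sZ$. Define*

$$t'=\frac{\mathbb E[1/(1+t\ell''(H))]}{\mathbb E[\ell''(H)/(1+t\ell''(H))]},\qquad V=H-t'\ell'(H),\qquad a'=\frac{\mathbb E[UV]}{\gamma^2},\qquad s'=\sqrt{\mathbb E(V-a'U)^2}.$$

1. *The empirical law of $(\hat\Theta_\omega,\Theta^*_\omega,\Xi_\omega)$ converges in $W_2$ to the law of $(H,U,\xi)$.*
2. *The estimator $\hat{\mathcal B}$ and the minimizer in (4) at $(a',s',t')$ have the same limits of $\|\mathcal B-\mathcal B^*\|_F$, of $\langle\mathcal B,\mathcal B^*\rangle$, and of the singular value law of each $\sqrt{p_k}\,\mathcal B_{(k)}$.*

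For $K\ge3$ the penalty side is finite-dimensional. Put $\Lambda=\prod_k\lambda_k$ and, for $S\subseteq[K]$, $v_S=\prod_{k\in S}(1-\rho_k)\prod_{k\notin S}\rho_k$. For a vector $c=(c_0,(c_S)_{S\subseteq[K]})$, let

$$\mathsf r(c)=\frac\epsilon2\|c\|^2+\sum_kw_k\Bigg[\sqrt{\rho_k\Big(c_0^2+\sum_{S\not\ni k}c_S^2\Big)}+\sqrt{(1-\rho_k)\sum_{S\ni k}c_S^2}\Bigg].$$

**Theorem 3 (Explicit formula and completion threshold).** *Let $K\ge3$, let all features be orthogonal, and suppose Assumption 2(1) holds.*

1. *Under Assumptions 3 and 4,*
$$e_R^\sharp(m,z,x)=\min\Big\{\mathsf r(c):\ c_0=m\gamma,\ \sum_S\sqrt{\Lambda v_S}\,c_S=z,\ \sum_Sc_S^2\le x^2+z^2\Big\}.$$

2. *Let $\epsilon>0$, and reveal each entry of $\Theta^*$ independently with probability $\pi\in(0,1)$. Let $\check{\mathcal B}$ minimize $R$ among the coefficients that reproduce the revealed entries. Set*
$$N(c)=\frac{\sum_kw_k\sqrt{(1-\rho_k)\sum_{S\ni k}c_S^2}}{\epsilon\gamma+\sum_kw_k\sqrt{\rho_k}},\qquad \delta=\max_{(c_S)\ne0}\frac{(\sum_S\sqrt{v_S}\,c_S)^2}{\sum_Sc_S^2+N(c)^2}.$$
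*If $\pi>\Lambda\delta$, then $\|\check{\mathcal B}-\mathcal B^*\|_F\to0$. If all $p_k=d_k$ and $\pi<\delta$, this error is bounded away from zero w.h.p.*

**Remark 2 (Earlier work).** Guarantees for model (1) and its relatives give rates [Davenport et al., 2014; Wang and Li, 2020; Hu, Lee and Wang, 2022]. The same is true of recent work on completion with side information [Li and Ng, 2026].

Exact limits are known for logistic regression with independent Gaussian rows [Sur and Candès, 2019; Salehi et al., 2019]. They are also known for low-rank recovery from independent dense measurements [Amelunxen et al., 2014; Berthier et al., 2020; Xu et al., 2025]. Here the design is $\boldsymbol X_1\otimes\cdots\otimes\boldsymbol X_K$, whose order $d^{2K}$ entries come from order $d^2$ random variables.

Universality results for structured designs treat coordinatewise nonlinearities [Dudeja, Sen and Lu, 2024; Wang, Zhong and Fan, 2024; Gorini et al., 2026]. They do not cover a nuclear norm, which acts along the same modes as the design. Speicher and Wendel [2024] prove a Gaussian equivalence for the spectrum of an entrywise function of an invariant matrix. To our knowledge, Theorems 1 and 2 are new even for $K=2$.

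**Remark 3 (Borrowed ideas).** Our diagrams are graph matrices [Ahn et al., 2016]. The two product rules adapt the Hermite calculus of Jones and Pesenti [2024] and the Fock space model of Voiculescu [1991]. Theorem 2 has the form of a vector message passing fixed point [Rangan et al., 2019]. Convex programs on Hilbert space appear for Gaussian designs in Bellec and Koriyama [2023].

The new step is to build one Hilbert space that carries both product rules. The loss is then invariant under rotations of one summand and the penalty under rotations of the other. These two symmetries determine the minimum.

## 3 Computation

**Algorithm sketch.** Put $\Gamma_k(\mathcal B)=p_k\mathcal B_{(k)}\mathcal B_{(k)}^T$. Obtain $R^\eta$ from $R$ by replacing $p_k^{-1/2}\|\mathcal B_{(k)}\|_*$ with $p_k^{-1}\operatorname{tr}(\Gamma_k+\eta^2\boldsymbol I)^{1/2}$. This term is convex and within $\eta$ of the original. Its gradient $(\Gamma_k+\eta^2\boldsymbol I)^{-1/2}\mathcal B_{(k)}$ is $\eta^{-1}$-Lipschitz by Property 2. For $\epsilon>0$, gradient descent therefore reaches any fixed accuracy in a number of steps independent of $d$.

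**Small ranks.** With equal weights and $\epsilon\to0$, the formula for $\delta$ is asymptotic to $(K^{-1}\sum_k\sqrt{\rho_k})^2$ as the $\rho_k$ tend to zero. For equal dimensions, this is the normalized rank against which Tomioka et al. [2011] plotted their empirical completion thresholds.

**Scope.** We report no simulations. The theorems do not cover bounded ranks, features shared between modes, or the nonconvex rank-constrained estimator. Theorem 3 concerns vanishing error, not exact recovery at finite $d$.

## 4 Proofs

The law of $\boldsymbol X_k$ is invariant under right rotations, and $R$ is invariant under modewise rotations. We may therefore take $\boldsymbol A_k$ to consist of the first $r_k$ coordinate vectors. Write $\mathsf X\mathcal B=n^{-1/2}\mathcal B\times\boldsymbol X$.

After proving the theorems, we construct Hilbert spaces $\mathbb H$ and $\mathbb B$ and a notion of convergence $\mathcal T\rightsquigarrow h$. Random tensors of response size have limits in $\mathbb H$, and those of coefficient size have limits in $\mathbb B$. This convergence is linear, Frobenius inner products converge to the inner products of the limits, and every vector is a limit. Lemmas 3–5 establish three facts.

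**(A)** There is a decomposition $\mathbb H=\mathbb S\oplus\mathbb P$ into infinite-dimensional subspaces, and $n^{-1/2}\Xi\rightsquigarrow\xi\in\mathbb P$. The space $\mathbb H$ is the space of odd square-integrable functions of an isonormal Gaussian process on $\mathbb S\oplus\mathbb R\xi$. The vectors of $\mathbb S\oplus\mathbb R\xi$ are the Gaussian variables themselves. If $\mathcal T_j\rightsquigarrow h_j$ for finitely many $j$, the joint empirical law of the entries of the $\sqrt n\,\mathcal T_j$ converges in $W_2$ to the law of $(h_j)$.

**(B)** We have $\mathcal B^*\rightsquigarrow b^*$. Convergence is preserved by $\mathsf X$, by its adjoint, by $\nabla R^\eta$, and by restriction to the first $r_k$ indices of a mode. If $\mathcal B\rightsquigarrow b$, the spectral law of $\Gamma_k(\mathcal B)^{1/2}$ converges in $W_2$ to a law $\nu_k(b)$; hence $R(\mathcal B)$ tends to a continuous convex function $\mathsf R(b)$. Every orthogonal map of $\mathbb P$ extends to orthogonal maps of $\mathbb H$ and $\mathbb B$ that commute with $\mathsf X$, fix $b^*$, and preserve every $\nu_k$.

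Put $\theta=\mathsf Xb^*$. The extension of $-I$ on $\mathbb P$ fixes $\theta$, so $\theta\in\mathbb S$. The law of large numbers, applied one mode at a time, gives $\|\theta\|=\gamma$. Let $\mathsf L(h)=\mathbb E\,\ell(h;\theta,\xi)$.

**(C)** We have $\hat{\mathcal B}\rightsquigarrow\hat b$, where $\hat b$ minimizes $\mathsf L(\mathsf Xb)+\mathsf R(b)$. The minimum values converge, and every minimizing sequence of the limit problem tends to $\hat b$. The same statements hold for the problem in (4).

*Proof of Theorem 1.* Let $\mathbb D=\mathbb S\ominus\mathbb R\theta$, so that

$$\mathbb H=\mathbb R\theta\oplus\mathbb D\oplus\mathbb P.$$

Define $\Phi(h)=\min\{\mathsf R(b):\mathsf Xb=h\}$, with value $\infty$ off the range of $\mathsf X$. Either $\mathsf R$ is coercive ($\epsilon>0$) or $\mathsf X$ is bounded below (all $\lambda_k<1$). Hence the minimum is attained, and $\Phi$ is convex and lower semicontinuous. By (C), $\hat h=\mathsf X\hat b$ minimizes $\mathsf L+\Phi$.

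By (A), every orthogonal map of $\mathbb D$ extends to an orthogonal map of $\mathbb H$ that fixes $\theta$ and preserves $\mathsf L$: rotate the Gaussian process while keeping $\theta$ and $\xi$ fixed. By (B), the same holds for $\mathbb P$ and $\Phi$.

Let $Z\in\mathbb D$ and $G\in\mathbb P$ be unit vectors. Pointwise minimization gives $\mathsf L_t(a\theta+sZ)=e_\ell(a,s,t)$, since the pointwise minimizer is odd. Rotating $G$ to $\xi$ and using (C) gives $\Phi_t(a\theta+sG)=e_R(a,s,t)$. Property 1 now yields

$$\begin{aligned}
e_\ell^\sharp(m,x,z)&=\min\{\mathsf L(m\theta+xZ+\eta):\eta\perp\theta,Z,\ \|\eta\|\le z\},\\
e_R^\sharp(m,z,x)&=\min\{\Phi(m\theta+zG+\eta):\eta\perp\theta,G,\ \|\eta\|\le x\}.
\end{aligned}\tag{5}$$

In particular, $\Psi$ is convex.

*Lower bound.* Every $h\in\mathbb H$ has the form $m\theta+xZ+zG$ with $x,z\ge0$ and suitable unit vectors $Z,G$. By (5),

$$\mathsf L(h)\ge e_\ell^\sharp(m,x,z),\qquad \Phi(h)\ge e_R^\sharp(m,z,x). \tag{6}$$

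*Upper bound.* Fix $(m,x,z)$ with $\Psi(m,x,z)<\infty$. Let $\mathbb D_x$ and $\mathbb P_z$ be the closed balls of radii $x$ and $z$. We claim that for each $u\in\mathbb D_x$ there is $v\in\mathbb P_z$ with

$$\mathsf L(m\theta+u+v)\le e_\ell^\sharp(m,x,z). \tag{7}$$

Suppose first that $u=xZ$, and take the minimizer $\eta$ in (5). Let $O$ extend the reflection of $\mathbb D$ that fixes $Z$ and negates its orthogonal complement. Then $v=(\eta+O\eta)/2$ lies in $\mathbb P_z$, and (7) follows by convexity. A general $u\in\mathbb D_x$ is the midpoint of two vectors of norm $x$, so averaging proves the claim.

By the same argument, for each $v\in\mathbb P_z$ there is $u'\in\mathbb D_x$ with

$$\Phi(m\theta+v+u')\le e_R^\sharp(m,z,x). \tag{8}$$

Start from $u_0=0$. Obtain $v_j$ from $u_j$ by (7), and $u_{j+1}$ from $v_j$ by (8). Put

$$h_J=m\theta+\frac1J\sum_{j=0}^{J-1}(v_j+u_{j+1}).$$

Convexity gives $\Phi(h_J)\le e_R^\sharp(m,z,x)$ and $\mathsf L(h_J-u_J/J)\le e_\ell^\sharp(m,x,z)$. Since $\mathsf L$ is Lipschitz on bounded sets,

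$$\limsup_J(\mathsf L+\Phi)(h_J)\le\Psi(m,x,z).$$

Therefore $\min(\mathsf L+\Phi)=\min\Psi$. Write $\hat h=m_*\theta+x_*Z+z_*G$. Then $(m_*,x_*,z_*)$ minimizes $\Psi$, and both inequalities in (6) are equalities at $\hat h$. For any minimizer $(m,x,z)$, the sequence $h_J$ is minimizing, so it tends to $\hat h$ by (C). This forces $m=m_*$, $x\ge x_*$ and $z\ge z_*$. The stated limits follow from $n^{-1/2}\hat\Theta\rightsquigarrow\hat h$. □

*Proof of Theorem 2.* Keep the decomposition of $\hat h$, and identify $U$ with $\theta$. The gradient $\ell'(\hat h)$ is bounded and nonzero, so it is not in the Gaussian space $\operatorname{span}(\theta,Z)$. If $z_*>0$, Property 1 therefore gives a maximizer $(a,s,t)$. Equality in (6) then reads

$$\mathsf L(\hat h)+\|\hat h-a\theta-sZ\|^2/2t=e_\ell(a,s,t),$$

so $\hat h=H$. If $z_*=0$, then $\hat h=H$ by definition. Part 1 follows from (A).

Gaussian integration by parts gives

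$$\mathbb E[ZV]=s\,\mathbb E\frac{1-t'\ell''(H)}{1+t\ell''(H)}=0.$$

As a function of $(\theta,Z,\xi)$, the variable $V$ is also orthogonal to the rest of $\mathbb D$. Hence $V=a'\theta+s'G'$ for a unit vector $G'\in\mathbb P$.

Since $(\mathsf X\hat b-V)/t'=\ell'(\hat h)$, the optimality condition for $\hat b$ shows that it also minimizes $\mathsf R(b)+\|\mathsf Xb-V\|^2/2t'$. Take a map $O$ from (B) with $OG'=\xi$. By (C), $O\hat b$ is the limit of the minimizer in (4) at $(a',s',t')$. Part 2 follows because $O$ fixes $b^*$ and preserves inner products and the laws $\nu_k$. □

*Proof of Theorem 3.* (1) Here $\mathsf X$ is an isometry, and $\mathsf X^*(n^{-1/2}\Xi)$ has i.i.d. $N(0,1/n)$ entries independent of $\mathcal B^*$. Split it into $2^K$ pieces according to the set $S$ of modes whose index exceeds $r_k$. The pieces converge to $\sqrt{\Lambda v_S}\,g_S$, where $b^*/\gamma$ and the $g_S$ are orthonormal. Let $E$ be their span.

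A vector $b=c_0b^*/\gamma+\sum_Sc_Sg_S$ is the limit of tensors with independent Gaussian entries. Each unfolding has order $d^{K-1}\gg p_k$ columns. By concentration of Gaussian sample covariances, $\Gamma_k$ is within $o(1)$ in operator norm of a diagonal matrix. Its entries are $(c_0^2+\sum_{S\not\ni k}c_S^2)/\rho_k$ on the first $r_k$ indices and $\sum_{S\ni k}c_S^2/(1-\rho_k)$ on the others.

Thus $\mathsf R(b)=\mathsf r(c)$, and the limit of $\nabla R^\eta$ maps $E$ into $E$. By convexity, and then $\eta\to0$, projection onto $E$ does not increase $\mathsf R$. It also preserves the constraints in (5) with $G=\xi$. This proves part 1.

(2) Apply Theorem 1 to $\ell_j=j\,\mathbf 1\{|\xi|\le c\}(h-u)^2$, with the cutoff of Example 1. By (5), $e^\sharp_{\ell_j}=je^\sharp_{\ell_1}$. We claim that $e^\sharp_{\ell_1}(m,x,z)=0$ exactly when

$$z^2\ge\pi\big(\gamma^2(m-1)^2+x^2+z^2\big). \tag{9}$$

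Put $g=(m-1)\theta+xZ$. If $\eta$ is feasible in (5) and $g+\eta$ vanishes on the observed event, then

$$\|g\|^2=\langle g+\eta,g\rangle\le\sqrt{1-\pi}\,\|g+\eta\|\,\|g\|,$$

which implies (9). Conversely, under (9), the choice $g+\eta=g\,\mathbf 1\{\text{unobserved}\}/(1-\pi)$ is feasible.

The minimizers supplied by Theorem 1 are bounded in $j$ because $\epsilon>0$. By lower semicontinuity, the minimum values increase to the minimum of $e_R^\sharp$ over (9). By part 1, this equals

$$R_\infty=\min\Big\{\mathsf r(c):\sum_S\sqrt{\Lambda v_S}\,c_S\ge\sqrt\pi\,\|c-c^*\|\Big\},\qquad c^*=(\gamma,0).$$

The derivative of $\mathsf r$ at $c^*$ in a direction $\Delta$ is a positive multiple of $\Delta_0+N(\Delta)$. The feasible cone contains a direction with $\Delta_0<-N(\Delta)$ exactly when $\pi<\Lambda\delta$. So $R_\infty<\mathsf r(c^*)$ in that case, and $R_\infty=\mathsf r(c^*)$ otherwise.

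Suppose $\pi>\Lambda\delta$. For every $j$, $R(\check{\mathcal B})$ is at least the minimum of the $j$th objective. Hence $R(\mathcal B^*)-R(\check{\mathcal B})\to0$. Since $\mathcal B^*$ is feasible, strong convexity gives $\|\check{\mathcal B}-\mathcal B^*\|_F\to0$.

Suppose $p_k=d_k$ for all $k$ and $\pi<\delta$. The $j$th estimator has penalty at most $R_\infty+o(1)$ and mean squared residual $O(1/j)$. Overwriting its revealed entries moves it by $O(j^{-1/2})$. Since $R$ is uniformly Lipschitz on bounded sets, $R(\check{\mathcal B})\le R_\infty+o(1)$. The same Lipschitz bound keeps $\check{\mathcal B}$ away from $\mathcal B^*$. □

**Construction of the limit space.** Mode $k$ has three disjoint index classes, called *types*: the $d_k$ response indices $I_k$, the first $r_k$ feature indices $J_k$, and the remaining feature indices $J_k'$. Under Assumption 2(2), let $J_k$ contain all feature indices, omit $J'_k$, and let $\mathcal C$ be an auxiliary Gaussian matrix.

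Each underlying Gaussian variable $\zeta$ is attached to a set of indices. An entry of $\boldsymbol W_k$ is attached to a pair in $I_k\times(J_k\cup J_k')$, an entry of $\mathcal C$ to a tuple in $\prod J_k$, and an entry of $\Xi$ to a tuple in $\prod I_k$.

A *diagram* is a finite hypergraph with typed vertices and an ordered list of *terminals*. Each edge $e$ has one of these three type patterns and a multiplicity $m_e\ge1$. Let $n_v$ be the size of the type of $v$, and let $\mathrm{He}_m$ be the monic Hermite polynomial. The value of a diagram $\alpha$ is the array

$$M_\alpha(i)=\prod_vn_v^{-1/2}\sum_\varphi\prod_e\mathrm{He}_{m_e}(\zeta_{\varphi(e)}).$$

The sum runs over injective, type-respecting labelings that give the terminals the labels $i$. Define $\langle\alpha,\beta\rangle$ as $\prod_em_e!$ times the number of isomorphisms $\alpha\to\beta$ that preserve types, multiplicities and each terminal. Isomorphic diagrams are identified.

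The *parallel composition* $\beta_1\|\cdots\|\beta_j$ identifies corresponding terminals and adds the multiplicities of coinciding edges. We define four families recursively.

- A *block* is a single edge of multiplicity one, all of whose vertices are terminals, or a parallel composition of an odd number $j\ge3$ of branches. Its terminals are called its *ends*.
- A *chain* is a sequence of two-ended blocks joined end to end. The empty chain is one vertex $v$, with value $n_v^{-1/2}\boldsymbol I$.
- A *tensor diagram* is a block with one end in each mode, together with a possibly empty chain attached at each end. The chain attached in mode $k$ finishes in mode $k$. The far ends of the chains are the terminals.
- A *branch* is a tensor diagram with terminals in $I_1,\ldots,I_K$ that either is the single $\Xi$-edge or has at least two blocks.

For $K=2$, a tensor diagram is simply a chain from mode 1 to mode 2. The ends of the blocks that make up a chain or tensor diagram are its *joints*. A *response block* is a block with ends in $I_1,\ldots,I_K$.

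Let $\mathbb T_0$ be the span of the tensor diagrams and $\mathbb T$ its completion. The subspaces $\mathbb H$ and $\mathbb B$ correspond to response terminals and feature terminals. Within $\mathbb H$, the response blocks span $\mathbb P$, and the diagrams with at least two blocks span $\mathbb S$.

Write $\mathcal T\rightsquigarrow h$ if for each $\eta>0$ there is $g\in\mathbb T_0$ with $\|h-g\|<\eta$ and $\|\mathcal T-M_g\|_F<\eta$ w.h.p. By Lemma 2(1), inner products converge. A diagonal argument shows that every vector is a limit. By completeness, a sequence converges if it can be approximated arbitrarily well by convergent sequences. Hence a uniformly Lipschitz map preserves convergence as soon as it does so for each $M_g$.

When vertices are deleted below, the remaining vertices of each edge stay joined.

**Lemma 1.** *A block remains connected after any one vertex is deleted. In a branch other than the $\Xi$-edge, the nonterminal vertices form a connected set that meets every edge.*

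*Proof.* We induct on the construction and add a third claim: after a proper subset of its ends is deleted, the rest of a block is connected and meets every edge. Single edges satisfy both claims about blocks.

In a branch with at least two blocks, every block has a nonterminal end. The third claim for its blocks therefore gives the claim about branches.

Now take a parallel composition. Each branch is an edge containing all the ends, or has a connected interior adjacent to every end. This gives the third claim, which covers the deletion of one end. If an interior vertex of a branch is deleted, every remaining component of that branch contains a terminal, because its blocks have no cut vertices and form a tree ending at the terminals. Another branch connects all the terminals. □

By Lemma 1, isomorphisms preserve the decomposition into blocks. Thus $\langle\alpha,\beta\rangle$ is the product of the inner products of corresponding blocks, and is zero if the arrangements differ.

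We write $M_\alpha*M_\beta$ for either of two contractions. One is the mode-$k$ product of a tensor diagram with a chain from mode $k$ to mode $k$. The other contracts two tensor diagrams over all modes except $k$. A *cut* of a factor is a joint $v$ that splits it into two unions of blocks meeting only at $v$. The inner part contains the contracted terminals and the outer part contains the other terminals. Either part may consist of $v$ alone.

**Lemma 2 (Product rules).** *The following hold, with errors measured by $(\mathbb E\|\cdot\|_F^2)^{1/2}$.*

1. *For two tensor diagrams or two chains, $\langle M_\alpha,M_\beta\rangle=\langle\alpha,\beta\rangle+O(d^{-1/2})$.*
2. *For a branch $\alpha$ and a parallel composition $\beta=\beta_1\|\cdots\|\beta_j$ of any number of branches, the entrywise product satisfies*
$$\sqrt n\,M_\alpha\circ M_\beta=M_{\alpha\|\beta}+\sum_i\langle\alpha,\beta_i\rangle M_{\beta\setminus\beta_i}+O(d^{-1/2}).$$
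*The empty composition has constant value $n^{-1/2}$.*
3. *Summing over pairs of cuts of the same type, and joining the two outer parts at the cut vertex $v$,*
$$M_\alpha*M_\beta=\sum n_v^{-1/2}\langle\alpha^{\rm in},\beta^{\rm in}\rangle M_{\alpha^{\rm out}\beta^{\rm out}}+O(d^{-1}).$$

*Proof.* Each product is a sum over pairs of labelings. Group the pairs according to which vertices of $\alpha$ share a label with which vertices of $\beta$. On common edges, expand

$$\mathrm{He}_a\mathrm{He}_b=\sum_ii!\binom ai\binom bi\mathrm{He}_{a+b-2i}.$$

This gives finitely many terms, each a sum over the injective labelings of a merged diagram.

In a given term, call a shared vertex *cancelled* if it is summed over and lies in no surviving edge. Let $S$ be the set of cancelled vertices and $D$ the set of other shared vertices. Write $|\alpha|$ for the number of vertices of $\alpha$. The merged diagram has $|\alpha|+|\beta|-2|S|-|D|$ uncancelled vertices. By orthogonality of Hermite monomials, each contributes $O(d^{1/2})$ to the norm. Each cancelled vertex $v$ contributes $n_v(1+O(1/d))$. The normalization has order $d^{-(|\alpha|+|\beta|)/2}$. Hence

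$$\text{the term has norm }O(d^{-|D|/2}). \tag{10}$$

Every edge at a cancelled vertex belongs to both factors with the same multiplicity. All its vertices are therefore shared. It follows that

$$S\text{ is a union of components of }\alpha-D,\text{ and also of }\beta-D. \tag{11}$$

For part 1, only $D=\emptyset$ survives. By (11) all vertices are then cancelled, so the terms correspond to isomorphisms, each with weight $\prod_em_e!$.

For part 2, $D$ contains the $K$ terminals, and by (10) we may assume it contains nothing else. If $\alpha$ is the $\Xi$-edge, the identity is the Hermite recurrence. Otherwise Lemma 1 and (11) leave two cases. Either $S$ is empty, which gives $M_{\alpha\|\beta}$, or $S$ is the whole interior of $\alpha$, matched isomorphically with the interior of one $\beta_i$.

For part 3, the case of an empty chain is immediate. Otherwise each factor is connected and has an uncontracted terminal, which cannot be cancelled. Thus (11) rules out $D=\emptyset$, and by (10) only $D=\{v\}$ matters. The set $S$ contains every contracted terminal other than $v$, and no uncontracted terminal. By Lemma 1 and (11), $v$ is a cut of both factors, with inner part $S\cup\{v\}$. The inner parts are matched isomorphically. The vertex $v$ carries two factors $n_v^{-1/2}$, and the joined diagram uses one of them. □

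**Lemma 3.** *Fact (A) holds.*

*Proof.* Lemma 2(2) is the recursion that defines Wick products. The entries of each array are identically distributed polynomials of bounded degree in Gaussian variables. By hypercontractivity, the entrywise errors, scaled by $\sqrt n$, vanish in every $L^q$. Induction on $j$ shows that $\sqrt n\,M_{\beta_1\|\cdots\|\beta_j}(\omega)$ differs by $o(1)$ in $L^2$ from the Wick polynomial of the variables $\sqrt n\,M_{\beta_i}(\omega)$, taken with covariance $\langle\beta_i,\beta_{i'}\rangle$.

For $j\ge1$, its average over $\omega$ has $L^2$ norm $O(n^{-1/2})$, by orthogonality. Thus all joint empirical moments of finitely many branches converge to Gaussian moments.

The branches span $\mathbb S\oplus\mathbb R\xi$, and their odd parallel compositions span $\mathbb H$. Sending each composition to its Wick product is therefore an isometry of $\mathbb H$ onto the odd Wiener chaoses. The $W_2$ statement follows for finite combinations by the method of moments, and in general by approximation. □

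**Lemma 4.** *Fact (B) holds.*

*Proof.* Group the tensor diagrams by their arrangement of blocks, leaving the response blocks unspecified. Since inner products factor over blocks, an arrangement with $j$ response blocks spans a copy of $\mathbb P^{\otimes j}$. The space $\mathbb T$ is the orthogonal sum of these copies. Extend an orthogonal map $O$ of $\mathbb P$ by $O^{\otimes j}$ on each.

Assume first that $O$ moves only finitely many blocks, so that it preserves $\mathbb T_0$. The rule in Lemma 2(3) only takes inner products of blocks and concatenates the rest. It is therefore equivariant under $O$.

*Chains.* By Lemma 2(3), multiplication by $\sqrt d\,M_\alpha$ for a chain $\alpha$ induces an operator on $\mathbb T_0$. It is a finite sum of maps that contract some tensor factors with fixed vectors and then attach fixed factors. It is therefore bounded. The same lemma shows that, for $\mathcal T=M_g$, w.h.p.

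$$\|\mathcal T_{(k)}\mathcal T_{(k)}^T\|_F\le C_gd^{-1/2},\qquad\text{and hence}\qquad\|\mathcal T_{(k)}\|_{op}=O(d^{-1/4}). \tag{12}$$

*Features.* Restriction to an index class only selects terminal types. The matrices $\boldsymbol W_k/\sqrt{d_k}$ and their transposes are combinations of one-edge chains and are bounded w.h.p. They therefore preserve convergence, and their limits commute with $O$.

For orthogonal features, approximate $\boldsymbol X_k/\sqrt{d_k}$ by applying an odd polynomial to the singular values of $\boldsymbol W_k/\sqrt{d_k}$. By Property 2(1), the error $\boldsymbol E$ can be made to satisfy $\|\boldsymbol E^T\boldsymbol E\|_F\le\eta\sqrt d$ w.h.p. Then (12) gives $\|\boldsymbol E\mathcal T_{(k)}\|_F^2\le C_g\eta$, and likewise for the transpose. This proves the claims about $\mathsf X$ and its adjoint.

*Spectral maps.* Let $g\in\mathbb B\cap\mathbb T_0$ and $\Gamma=\Gamma_k(M_g)$. By Lemma 2(3), $\Gamma$ is a combination of matrices $\sqrt d\,M_\alpha$ with convergent coefficients, plus an error of Frobenius norm $O_P(1)$. By (12), that error is negligible when applied to any $M_{g'}$. So there is a bounded operator $\mathsf Q_g$ with

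$$\|\Gamma M_{g'}-M_{\mathsf Q_gg'}\|_F\to0\qquad\text{for all }g'\in\mathbb B\cap\mathbb T_0.$$

It is positive semidefinite because $\Gamma$ is, and $\mathsf Q_{Og}=O\mathsf Q_gO^{-1}$.

The contraction $(\boldsymbol I+\Gamma)^{-1}$ sends $M_{(I+\mathsf Q_g)g'}$ to $M_{g'}+o(1)$. The vectors $(I+\mathsf Q_g)g'$ are dense in $\mathbb B$, so this contraction preserves convergence and has limit $(I+\mathsf Q_g)^{-1}$. Polynomial approximation in the resolvent gives

$$\phi(\Gamma)M_g\rightsquigarrow\phi(\mathsf Q_g)g\qquad\text{for all }\phi\in C_0[0,\infty). \tag{13}$$

The choice $\phi(s)=(s+\eta^2)^{-1/2}$ handles $\nabla R^\eta$, which is uniformly Lipschitz.

Next, $\langle M_g,\phi(\Gamma)M_g\rangle=p_k^{-1}\operatorname{tr}\Gamma\phi(\Gamma)$, and $p_k^{-1}\operatorname{tr}\Gamma^2$ is bounded by (12). Hence the spectral law of $\Gamma^{1/2}$ converges in $W_2$ to a law that is unchanged by $O$. Property 2(3) extends this to all of $\mathbb B$.

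*The signal.* Under Assumption 2(1), $\mathcal B^*$ is $\gamma$ times the value of the $\mathcal C$-edge, which $O$ fixes. Under Assumption 2(2), rotation invariance lets us give $\mathcal B^*$ the ordered singular vectors of $\mathcal C$. The limiting singular value law of $\mathcal C$ is atomless, so the quantile map between the two limit laws can be approximated in $L^2$ by continuous functions with compact support in $(0,\infty)$. By (13), $\mathcal B^*$ converges to a vector fixed by $O$.

Finally, every orthogonal map of $\mathbb P$ is a strong limit of orthogonal maps that move finitely many blocks. All the invariances pass to this limit by continuity. □

**Lemma 5.** *Fact (C) holds.*

*Proof.* Nonnegativity and smoothness give $|\ell'|^2\le C\ell$. Thus $\ell$ and $|\ell'|^2$ are bounded by $C(h^2+u^2+q(\xi))$. If $\mathcal T\rightsquigarrow h$, Fact (A) and the law of large numbers make these quantities uniformly integrable under the empirical law. Almost-everywhere continuity then shows that the average loss at $\sqrt n\,\mathcal T$ tends to $\mathsf L(h)$, and that

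$$n^{-1/2}\ell'(\sqrt n\,\mathcal T;\Theta^*,\Xi)\rightsquigarrow\ell'(h;\theta,\xi).$$

For the second claim, note that the right side is odd, so it lies in $\mathbb H$, and include a sequence converging to it in (A).

*The case $\epsilon>0$.* Run gradient descent from zero with $R^\eta$ in place of $R$. By the preceding paragraph and (B), every fixed iterate converges. The smoothness constant, the strong convexity constant and the initial objective have dimension-free bounds w.h.p. So the iterates approach the smoothed minimizer at a uniform geometric rate. That minimizer is within $O(\sqrt\eta)$ of $\hat{\mathcal B}$. Hence $\hat{\mathcal B}\rightsquigarrow\hat b$ for some $\hat b$.

Strong convexity also gives, w.h.p. and for all $\mathcal B$,

$$F(\mathcal B)-F(\hat{\mathcal B})\ge c\min\{\|\mathcal B-\hat{\mathcal B}\|_F^2,1\}. \tag{14}$$

Every $b\in\mathbb B$ is a limit, so (14) passes to the limit problem and proves the remaining claims. The same argument applies to (4). When $\epsilon=0$, that problem is still strongly convex by Property 2(1).

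*The case $\epsilon=0$.* Apply Property 2(2) one mode at a time, using Minkowski's inequality to exchange the $\ell_1$ and $\ell_2$ norms. This is the tensorization used by Indyk and Szarek [2010]. Together with Property 2(1), it gives w.h.p.

$$\frac1n\sum_\omega|(\mathcal B\times\boldsymbol X)_\omega|\ge c_1\|\mathcal B\|_F\qquad\text{for all }\mathcal B. \tag{15}$$

Let $y$ be the tensor of signed responses, and put $\mathcal V=\mathsf X^*(n^{-1/2}y)$. This tensor converges, since $y=-2\ell'(0)$. Choose $k$ with $w_k>0$. By the $W_2$ convergence in (B), clipping singular values writes $\mathcal V_{(k)}$ w.h.p. as a matrix of operator norm at most $Cp_k^{-1/2}$ plus one of Frobenius norm at most $c_1/2$. Since $\log(1+e^{-yh})\ge(|h|-yh)/2$, (15) yields

$$2F(\mathcal B)\ge\frac{c_1}2\|\mathcal B\|_F-\frac{C}{\sqrt{p_k}}\|\mathcal B_{(k)}\|_*\ge\frac{c_1}2\|\mathcal B\|_F-\frac C{w_k}F(\mathcal B).$$

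Thus the set $\{F\le\log2\}$ lies in a fixed ball. It contains $\hat{\mathcal B}$ and every ridge-penalized minimizer.

On any fixed ball, the fraction of entries with $|(\mathcal B\times\boldsymbol X)_\omega|>T$ is at most $C/T^2$. For a direction $\Delta$, Cauchy–Schwarz bounds the contribution of these entries to (15) by $C'\|\Delta\|_F/T$. Take $T\ge2C'/c_1$. On the other entries $\ell''$ is bounded below, and a second use of Cauchy–Schwarz shows that the Hessian of the loss is at least $c\|\Delta\|_F^2$.

This proves (14). It also shows that the minimizer with ridge weight $\epsilon'$ is within $O(\sqrt{\epsilon'})$ of $\hat{\mathcal B}$. Letting $\epsilon'\to0$ in the first case completes the proof. □
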